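# Blind estimation of function derivatives from a heteroscedastic multichannel convolution model: minimax rates and the arithmetic of the blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function $f$ is observed through $n$ noisy channels with transfer functions $(1+\sigma_v^2\ell^2)^{-\delta/2}$. The widths $\sigma_v$ are all unknown, the kernels are not measured, and the noise level is fixed. For every rational $\delta>1/2$, we find the minimax rate for estimating $f^{(d)}$ over Besov balls, provided that $f$ has two non-negligible frequencies. If $\delta$ is an even integer, the risk has exactly the known-kernel order. Otherwise it is $n^{-s'/(q(s'+\delta+d))}\exp(-\Theta(\log n/\log\log n))$, where $s'$ is the $L^2$ smoothness and $q$ is the denominator of $\delta/2$. If the squared widths have standard deviation as small as $h$, the additional cost is exactly of order $\min(1,1/(nh^4))$. The number of channels needed is polynomial in the noise level and the inverse accuracy if and only if $\delta$ is rational.

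**AMS classification:** Primary 62G05, 62G20; secondary 62C20.

**Keywords:** blind deconvolution, multichannel observations, derivative estimation, incidental parameters, monodromy, minimax.

## 1. Introduction

### 1.1. Problem statement

Consider the observations
$$dY_v(u)=(f\star g_v)(u)\,du+\epsilon\,dW_v(u),\qquad u\in[0,1],\quad v=1,\dots,n. \tag{1}$$
Here $f$ is real and $1$-periodic, the $W_v$ are independent Brownian motions, and the kernels have Fourier coefficients
$$\mathcal F(g_v)(\ell)=(1+\sigma_v^2\ell^2)^{-\delta/2},\qquad \ell\in\mathbb Z. \tag{2}$$
The value $\delta=2$ gives Laplace blurs. The numbers $\epsilon>0$ and $\delta>1/2$ are known, but **none of the widths $\sigma_1,\dots,\sigma_n$ is known**. The target is the weak derivative $f^{(d)}$, $d\ge0$, under the mean integrated squared error (MISE).

Each channel brings a new parameter and only a bounded amount of information about it. Individual widths therefore cannot be estimated consistently, as in the problem of Neyman and Scott [16]. We ask whether $f^{(d)}$ can still be recovered, and at what cost compared with known kernels.

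### 1.2. Overview of previous work

For known kernels, wavelet estimators and their minimax properties were developed in [7, 17]. They were extended to long memory in [4] and to random designs in [3]. Navarro, Chesneau, Fadili and Sassi [14] studied (1) with known kernels satisfying (2) up to constants. They obtained rates for derivatives with a block James–Stein estimator (BlockJS), and posed the case of unknown $g_v$ as an open problem.

Minimax results for unknown operators usually assume a separate noisy measurement of the operator, with an error tending to zero. See [8, 11], and [2] for several channels. Butucea and Matias [5] treat one unknown scale in density deconvolution, and identify it by assuming that the target is less smooth than the noise.

In signal processing, cross-relations between channels identify short filters [21]. Noise guarantees are available when the filters lie in suitable low-dimensional subspaces [12]. Multi-reference alignment has the same asymptotic regime as (1), with unknown shifts or dilations in place of unknown blurs [1, 10].

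To our knowledge, no minimax rate was available for (1)–(2) with unknown widths.

### 1.3. Contributions and relation to prior work

Write $\delta/2=a/q$ in lowest terms. With known kernels, the minimax exponent is a continuous function of $\delta$. We show that in the blind problem it is governed by $q$.

* If $q=1$, any estimator for known kernels can be turned into a blind estimator with the same rate. This covers the Laplace blurs used in [14].
* If $q\ge2$, there is a polynomial loss. We find the exact exponent, and the order of the logarithm of the remaining factor.
* Heteroscedasticity is what makes the problem solvable. For rational $\delta$, uniform consistency holds exactly when the spread of the widths is of larger order than $n^{-1/4}$.
* If $\delta$ is irrational, no number of channels that is polynomial in the noise level gives consistency.

The upper bound uses several known devices. These are the unbiased estimation of polynomials of a Gaussian mean [18], the cloning of Gaussian data [15], and the projection of empirical moments [20]. The closest work on fitting algebraic curves with debiased moments is [9, 19]. Weights that remove the singularities of a regression function appear in [6]. Our construction merges the channels into one channel whose kernel is known up to a gain on each frequency block. It then finds the gains from $q$-th powers of the data.

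The lower bound uses moment matching, in the tradition of [13, 20, 1]. Its main new step is to show, by analytic continuation in the width, that powers below $q$ are of little use.

### 1.4. Paper organization

Section 2 fixes notation. Section 3 gives the assumptions and the estimator. Section 4 states the results, and Section 5 discusses what remains open. All proofs are in Section 6.

## 2. Fourier coefficients and Besov balls

### 2.1. The sequence model

The mean of $f$ can be estimated with risk $\epsilon^2/n$ whatever the widths, so we take it to be zero. For $\ell\ge1$, let $e_\ell=\sqrt2\cos(2\pi\ell\,\cdot)$ and $e_{-\ell}=\sqrt2\sin(2\pi\ell\,\cdot)$, and write $f=\sum_{\ell\ne0}\theta_\ell e_\ell$. Set
$$\gamma=\delta/2,\qquad t_v=\sigma_v^2,\qquad K_\ell(t)=(1+\ell^2t)^{-\gamma}.$$
Then (1) is equivalent to
$$y_{\ell,v}=\theta_\ell K_\ell(t_v)+\epsilon\,\xi_{\ell,v},$$
with independent standard normal $\xi_{\ell,v}$. The vector $y_v=(y_{\ell,v})_\ell$ has mean $\mu(t_v)$, where $\mu(t)=(\theta_\ell K_\ell(t))_\ell$.

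### 2.2. Besov balls

Let $1\le p,r\le\infty$ and $s>1/p$. Let $\|\cdot\|_B$ be the norm of $\mathbf B^s_{p,r}$ defined by moduli of smoothness. It is equivalent to the wavelet norm used in [14]. Put
$$s'=s-(1/p-1/2)_+,\qquad \nu=\delta+d,\qquad \alpha=\frac{s'}{s'+\nu}\in(0,1).$$
We use three standard facts.

* **(B1)** Convolution with a measure of total variation at most $1$ does not increase $\|\cdot\|_B$.
* **(B2)** For every $N>0$, $\ \sum_{|\ell|>N}\ell^{2d}\theta_\ell^2\le CN^{-2s'}\|f^{(d)}\|_B^2$.
* **(B3)** For each large $N=2^j$, there is a real $\psi_N$ with frequencies in $N/4\le|\ell|\le2N$ such that $\|\psi_N\|_2=1$ and $\|\psi_N^{(d)}\|_B\le CN^{s'+d}$.

In (B3), take $e_N$ if $p\ge2$, and a periodized Meyer wavelet of level $j$ if $p<2$.

### 2.3. The known-kernel benchmark

The *reference model* is
$$Z^\circ_\ell=(1+\ell^2)^{-\gamma}\theta_\ell+\epsilon n^{-1/2}\xi_\ell,\qquad \|f^{(d)}\|_B\le M. \tag{3}$$
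This is (1) with all widths known to equal $1$. Let $R_n^\circ$ be its minimax MISE for $f^{(d)}$. Known widths in any fixed compact subset of $(0,\infty)$ give a risk of the same order. We need only the elementary bounds
$$cn^{-\alpha}\le R_n^\circ\le Cn^{-2s'/(2s'+2\nu+1)}. \tag{4}$$
The first follows by testing $0$ against $cN^{-s'-d}\psi_N$ with $N^{s'+\nu}\asymp\sqrt n$. The second follows from (B2) by spectral cut-off.

## 3. The blind deconvolution estimator

### 3.1. The assumptions

Fix $\kappa>0$. Let $\mathcal C$ be the set of mean-zero $f$ such that $\|f^{(d)}\|_B\le M$ and
$$\min(|\theta_{\ell}|,|\theta_{\ell'}|)\ge\kappa\quad\text{for some unknown }\ell,\ell'\text{ with }|\ell|\ne|\ell'|. \tag{5}$$
A condition of this kind is necessary. If $f=\theta_1e_1$, multiplying every $1+t_v$ by $c$ and $\theta_1$ by $c^\gamma$ does not change the law of the data. To ensure that $\mathcal C$ is nondegenerate, we assume that
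$$f_0=2\kappa(e_1+e_2)\quad\text{satisfies}\quad\|f_0^{(d)}\|_B<M.$$

Fix $I=[t_-,t_+]$ with $0<t_-<t_+$, and let $G_n$ be the empirical distribution of $t_1,\dots,t_n$. For $0<h\le|I|/8$, possibly depending on $n$, put
$$\mathcal T_n(h)=\{(t_v)\in I^n:\operatorname{Var}(G_n)\ge h^2\},\qquad \tau_n^2=\min\Big(1,\frac1{nh^4}\Big).$$
The blind minimax risk is
$$R_n=\inf_{\widetilde{f^{(d)}}}\ \sup_{f\in\mathcal C,\ (t_v)\in\mathcal T_n(h)}\mathbb E\big\|\widetilde{f^{(d)}}-f^{(d)}\big\|_2^2 .$$

We write $L_n=\log n/\log\log n$. The constants $c,C$, and the meaning of "$n$ large", may depend on the fixed parameters. They never depend on $h$, $f$ or the widths.

### 3.2. Construction of the estimator

Let $\gamma=a/q$ in lowest terms. The input is any estimator $\mathcal E$ of $f^{(d)}$ for the reference model, for instance BlockJS.

**Copies and debiasing.** Add $\sqrt3\,\epsilon(\xi'_j-\bar\xi')$, $j=1,2,3$, to each observation, where the $\xi'_j$ are fresh standard normal variables with average $\bar\xi'$. This gives three independent copies $y^{(1)},y^{(2)},y^{(3)}$ of the data, each with noise level $\bar\epsilon=\sqrt3\,\epsilon$. By convexity, averaging the final estimator over all auxiliary randomness can only reduce its risk.

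For a real polynomial $P$ in finitely many coordinates, set
$$\widetilde P(y)=\mathbb E_\xi P(y+\mathrm i\bar\epsilon\xi),\qquad \langle P\rangle_j=\frac1n\sum_{v=1}^n\widetilde P(y_v^{(j)}),$$
where $\xi$ is a standard normal vector. The statistic $\langle P\rangle_j$ is unbiased for $\int P(\mu(t))\,dG_n(t)$.

**Step 1: two anchor frequencies.** Let $\bar y_\ell=\langle y_\ell\rangle_1$. Choose $0<|\ell_1|<|\ell_2|\le n$ to maximize $\min(|\bar y_{\ell_1}|,|\bar y_{\ell_2}|)$, and put $K(t)=(K_{\ell_1}(t),K_{\ell_2}(t))$. Lemma 6.2 associates with this pair an integer $k_0\ge1$ and two real polynomials $U,V$ such that
$$V(K(t))>0,\qquad U(K(t))=t\,V(K(t))\qquad(t\in I). \tag{6}$$
For Laplace blurs one can take $U=1-x_1$ and $V=\ell_1^2x_1$.

Choose $\hat\vartheta\in(\mathbb R\setminus\{0\})^2$ and a probability measure $\hat G$ on $I$ that minimize, to within $1/n$,
$$\max_{i+j\le k_0}\Big|\langle y_{\ell_1}^iy_{\ell_2}^j\rangle_1-\vartheta_1^i\vartheta_2^j\int K_{\ell_1}^iK_{\ell_2}^j\,dG\Big|. \tag{7}$$
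Let $X$ be the pair of linear forms $(y_{\ell_1}/\hat\vartheta_1,\ y_{\ell_2}/\hat\vartheta_2)$.

**Step 2: merging the channels.** Partition $\mathbb Z\setminus\{0\}$ into blocks $J$, each with a number $u_J\in[0,1]$.

* If $q=1$, take a single block with $u_J=0$, and set $m=a$.
* If $q\ge2$, fix an integer $m\ge\gamma$ and let $N_0=n^{1/(4m+4)}$. The blocks are $\{\ell,-\ell\}$ for $1\le\ell\le N_0$, with $u_J=\ell^{-2}$, and $J_\infty=\{|\ell|>N_0\}$, with $u_J=0$.

For $\ell\in J$, put $U_J=U+u_JV$ and
$$Q_\ell=\sum_{i=0}^m\binom\gamma i(\ell^{-2}-u_J)^i\,U_J^{m-i}V^i,\qquad b_J(t)=V(K(t))^m(t+u_J)^{m-\gamma}.$$
These polynomials make the effect of the blur the same at all frequencies of a block:
$$|\ell|^\delta K_\ell(t)\,Q_\ell(K(t))=b_J(t)+O(n^{-1/2})\qquad(\ell\in J,\ t\in I). \tag{8}$$
Indeed, the left side equals $b_J(t)(1+z)^{-\gamma}\sum_{i\le m}\binom\gamma iz^i$, where $z=(\ell^{-2}-u_J)/(t+u_J)$. There is no error unless $q\ge2$ and $J=J_\infty$. In that case the error is $O(N_0^{-2m-2})=O(n^{-1/2})$.

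Let $w_{\ell,v}$ and $\omega_{i,v}$ be the debiased versions of $Q_\ell(X)$ and $(U^{m-i}V^i)(X)$, evaluated at $y_v^{(2)}$. Define
$$Z_\ell=\frac1n\sum_vw_{\ell,v}\,y^{(3)}_{\ell,v},\qquad \Omega=C_0\Big(1+\frac1n\sum_v\sum_{i=0}^m\omega_{i,v}^2\Big)^{1/2},$$
where $C_0=C_0(m,\delta,I)$ is large. Given the first two copies, the variable $\Omega^{-1}(1+\ell^{-2})^{-\gamma}Z_\ell$ has a known variance, at most $\epsilon^2/n$. Add independent Gaussian noise to raise this variance to $\epsilon^2/n$, and call the result $Z_\ell^\circ$.

**Step 3: the gains.** It remains to estimate $B_J=\int b_J\,dG_n$. Let $0<b_-\le b_+$ be the extreme values of $b_J(t)$ over $t\in I$ and $u_J\in[0,1]$.

If $q=1$, then $b_J=V^a\circ K$. We let $\hat B_J$ be $\langle V^a(X)\rangle_2$, clipped to $[b_-,b_+]$.

Now let $q\ge2$. We first build a rough estimate. Write $b_J=\Phi_J\circ K_{\ell_1}$. The function $\Phi_J$ is analytic and bounded on a complex neighbourhood of $K_{\ell_1}(I)$, uniformly in $J$. Let $T_J$ be its Chebyshev partial sum of degree $\lfloor L_n/2\rfloor$. By Bernstein's theorem on the geometric decay of Chebyshev coefficients, there is $c_1>0$ such that
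$$|T_J-\Phi_J|\le C\eta_n,\qquad \eta_n=e^{-c_1L_n}, \tag{9}$$
on a smaller fixed neighbourhood. The coefficients of $T_J$ have absolute sum at most $C^{L_n}$. Put $\check B_J=\langle T_J(X_1)\rangle_2$.

To refine this estimate, let $(\phi_\ell)_{\ell\in J}$ be the unit vector proportional to $(\bar y_\ell\mathbf 1_{|\ell|\le\sqrt n})_{\ell\in J}$, and define
$$H_J=\sum_{\ell\in J}\phi_\ell\,y_\ell\,Q_\ell(X),\qquad P_J=(U_J^{mq-a}V^a)(X).$$
The reason for this choice is that $b_J^q=(U_J^{mq-a}V^a)\circ K$ is a polynomial in $K$. Let $\hat B_J$ minimize, over $b\in[b_-,b_+]$,
$$\sqrt n\,\big|b^q\langle H_J^q\rangle_2-\langle P_J\rangle_2\langle H_J\rangle_2^q\big|+\eta_n^{-1}|b-\check B_J|. \tag{10}$$

**Step 4: deconvolution.** Let $\Pi_J$ be the projection onto the frequencies in $J$. The estimator $\widehat{f^{(d)}}$ is the projection of
$$\sum_J\frac{\Omega}{\hat B_J}\,\Pi_J\,\mathcal E(Z^\circ) \tag{11}$$
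onto the $L^2$ ball of radius $n$.

## 4. Minimaxity results over Besov balls

### 4.1. Minimax upper bound for the MISE

**Theorem 4.1.** *Let $\delta/2=a/q$ in lowest terms, and let $\varphi_n$ be the maximal risk of $\mathcal E$ in the model (3). If $q\ge2$, take $m\ge q(s'+\nu)$. For $n$ large, all $f\in\mathcal C$ and all $(t_v)\in\mathcal T_n(h)$,*
$$\mathbb E\big\|\widehat{f^{(d)}}-f^{(d)}\big\|_2^2\le
\begin{cases}C(\varphi_n+\tau_n^2),&q=1,\\[2pt] C\big(\varphi_n+\tau_n^2+n^{-\alpha/q}e^{-cL_n}\big),&q\ge2.\end{cases}$$
*Suppose in addition that $\theta_\ell^2+\theta_{-\ell}^2\ge\kappa_1\ell^{-2s_1}$ for all $\ell\ge1$, with fixed $\kappa_1,s_1>0$. Then the first bound also holds for $q\ge2$, provided that $m$ is large enough.*

The construction does not use $h$, $\kappa$ or $M$. Smoothness enters only through the lower bound on $m$, and not at all when $q=1$.

For $\delta>1$, Theorem 4.1 of [14] shows that BlockJS has $\varphi_n\le Cn^{-2s/(2s+2\nu+1)}$ if $p\ge2$. The same holds with $\log n/n$ in place of $1/n$ if $p<2$ and $s>(1/p-1/2)(2\nu+1)$. For even $\delta$ and fixed $h$, these adaptive rates are therefore attained without knowing any width.

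### 4.2. Minimax lower bound for the MISE

**Theorem 4.2.** *For every $\delta>1/2$ and $n$ large, $R_n\ge c(R_n^\circ+\tau_n^2)$. If $\delta/2$ is rational with denominator $q\ge2$, then also*
$$R_n\ge n^{-\alpha/q}e^{-CL_n}.$$

The exponent on the right of (4) exceeds $\alpha/2$, because $\nu>1/2$. Taking $\mathcal E$ nearly minimax, we obtain the main result.

**Corollary 4.3.** *Let $\delta>1/2$ be rational, and let $q$ be the denominator of $\delta/2$. Uniformly in $0<h\le|I|/8$,*
$$R_n\asymp\min\Big(1,\frac1{nh^4}\Big)+
\begin{cases}R_n^\circ,&q=1,\\[4pt] n^{-\frac{s'}{q(s'+\delta+d)}}\exp\Big(-\Theta\Big(\dfrac{\log n}{\log\log n}\Big)\Big),&q\ge2.\end{cases}$$

For example, take $s=p=2$, $d=0$ and $h$ fixed. The exponents of $1/n$ are as follows.

| $\delta$ | $2$ | $2.1$ | $2.5$ | $3$ | $4$ |
|---|---|---|---|---|---|
| known widths | $4/9$ | $10/23$ | $2/5$ | $4/11$ | $4/13$ |
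| unknown widths | $4/9$ | $1/41$ | $1/9$ | $1/5$ | $4/13$ |

A blur of order $4$ is thus polynomially easier to remove blindly than a blur of order $3$. The last part of Theorem 4.1 shows that the loss is caused by functions with gaps in their spectrum.

### 4.3. Irrational degrees of ill-posedness

**Theorem 4.4.** *Let $h$ be fixed.*

1. *A bound $R_n\le C\epsilon^Cn^{-c}$, valid for all $\epsilon\ge1$ and $n\ge2$, holds if and only if $\delta$ is rational. If $\delta$ is irrational and $\epsilon=n^\iota$ for any fixed $\iota>0$, then $\liminf_nR_n>0$.*
2. *Let $\epsilon$ be fixed. The supremum of $R_n$ over $\delta$ in any nonempty open interval is $n^{-o(1)}$. For a dense $G_\delta$ set of values of $\delta$, $\limsup_n\log R_n/\log n=0$.*

## 5. Conclusion and perspectives

For the kernels (2) with rational $\delta$, Corollary 4.3 answers the question on unknown kernels raised in [14]. It shows that no theory based only on the decay of the Fourier coefficients of the kernels can give the blind rates.

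The upper bounds use the exact form (2). For a given irrational $\delta$ and a fixed noise level, we have not determined the rate. In particular, we do not know whether it is polynomial for almost every $\delta$. The results are asymptotic, the constants are not uniform in $q$, and we have not studied the estimator numerically.

## 6. Proofs

### 6.1. Preparatory results

**Lemma 6.1 (Moment inequality).** *Let $P$ be a polynomial of degree at most $k$, $k\ge1$, in linear forms of $y$ whose coefficient vectors have bounded Euclidean norm. Let $|P|$ be the absolute sum of its coefficients. Then $\mathbb E\widetilde P(y^{(j)}_v)=P(\mu(t_v))$. Moreover, for $u\ge2$ and $|c_v|\le1$,*
$$\|\widetilde P(y^{(j)}_v)\|_{L^u}+\Big\|\frac1{\sqrt n}\sum_vc_v\big(\widetilde P(y^{(j)}_v)-P(\mu(t_v))\big)\Big\|_{L^u}\le|P|\big(C_u(1+\epsilon)\sqrt k\big)^k .$$

*Proof.* The variable $\widetilde P(y_v^{(j)})$ is a conditional expectation of $P(\mu(t_v)+\bar\epsilon\zeta)$, where $\zeta$ has independent rotation-invariant complex Gaussian coordinates. All nonconstant monomials in $\zeta$ have mean zero, which gives unbiasedness.

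Since $\|\mu(t)\|\le C$, each linear form of $\mu(t_v)+\bar\epsilon\zeta$ has $L^{uk}$ norm at most $C_u(1+\epsilon)\sqrt k$. The inequalities of Jensen and Hölder now bound the first term. The Marcinkiewicz–Zygmund inequality bounds the second. ∎

Products and quotients of vectors in $\mathbb R^2$ are taken coordinatewise. Put $R=2(t_+/t_-)^\gamma$ and $\mathbf 1=(1,1)$.

**Lemma 6.2 (The anchor curve).** *Let $\gamma=a/q$ and $0<|\ell_1|<|\ell_2|$. There are real polynomials $U,V$ satisfying (6). There are also $k_0$ and $C$, depending only on $(\ell_1,\ell_2,I,\gamma)$, such that*
$$\operatorname{Var}(G)\,|\rho-\mathbf 1|\le C\max_{i+j\le k_0}\Big|\rho_1^i\rho_2^j\int K_{\ell_1}^iK_{\ell_2}^j\,dG-\int K_{\ell_1}^iK_{\ell_2}^j\,dG'\Big| \tag{12}$$
*for all $\rho\in[1/R,R]^2$ and all probability measures $G,G'$ on $I$.*

*Proof.* On the positive quadrant, define
$$z_i(x)=\ell_i^{-2}x_i^{-1/\gamma},\qquad c_0=\ell_1^{-2}-\ell_2^{-2}>0,\qquad \Lambda=c_0-z_1+z_2.$$
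On the arc $\Gamma=K(I)$ we have $z_i=t+\ell_i^{-2}$, so $\Lambda=0$ there. Put
$$\Psi=(x_1x_2)^{aq}\prod_{\zeta^a=1,\ \zeta'^a=1}(c_0-\zeta z_1+\zeta'z_2)=\Lambda\,\Psi_1 .$$
The product is a real polynomial of degree $a$ in $z_1^a,z_2^a$, and $z_i^a=\ell_i^{-2a}x_i^{-q}$. Hence $\Psi$ is a real polynomial in $x$.

Suppose that a factor vanishes at a point of $\Gamma$. Then $|c_0+\zeta'z_2|=z_1=c_0+z_2$, which forces $\zeta'=1$ and then $\zeta=1$. So the smooth real function $\Psi_1$ has no zero on $\Gamma$, and $|\Psi|\ge c|\Lambda|$ on an open neighbourhood $O$ of $\Gamma$.

On $\Gamma$ we have $x_1\partial_1\Psi=z_1\Psi_1/\gamma$ and $x_2\partial_2\Psi=-z_2\Psi_1/\gamma$. Therefore (6) holds with
$$V=\pm(x_1\partial_1\Psi+x_2\partial_2\Psi),\qquad U=\pm c_0x_1\partial_1\Psi-\ell_1^{-2}V,$$
where $\pm$ is the sign of $\Psi_1$ on $\Gamma$.

We turn to (12), and write $\Delta$ for the maximum on its right side. The function
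$$\Lambda(\rho K(t))=(1-\rho_1^{-1/\gamma})(t+\ell_1^{-2})-(1-\rho_2^{-1/\gamma})(t+\ell_2^{-2})$$
is affine in $t$. Its maximal modulus on $I$ is at least $c|\rho-\mathbf 1|$, because the functions $t+\ell_i^{-2}$ are linearly independent. Let $t_*$ minimize its modulus on $I$. The modulus then has the form $A+A'|t-t_*|$ with $A,A'\ge0$, so
$$|\Lambda(\rho K(t))|\ge c\,|\rho-\mathbf 1|\,|t-t_*|\qquad(t\in I). \tag{13}$$
Choose $\varepsilon_0>0$ such that $\rho\Gamma\subset O$ whenever $|\rho-\mathbf 1|\le\varepsilon_0$.

*Case $|\rho-\mathbf 1|\le\varepsilon_0$.* Let $P(x)=\Psi(x)(\Psi(x)-\Psi(x/\rho))$. This polynomial vanishes on $\Gamma$, equals $\Psi^2$ on $\rho\Gamma$, and has coefficients $O(|\rho-\mathbf 1|)$. By (13),
$$c|\rho-\mathbf 1|^2\operatorname{Var}(G)\le\int P(\rho K)\,dG-\int P(K)\,dG'\le C|\rho-\mathbf 1|\Delta .$$

*Case $|\rho-\mathbf 1|>\varepsilon_0$.* By the Weierstrass theorem, fix a polynomial $S$ with $S\le0$ on $\Gamma$ and $S\ge1$ on the compact set $([1/R,R]^2\cdot\Gamma)\setminus O$. Let
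$$P(x)=\big(x_1-\rho_1K_{\ell_1}(t_*)\big)^2S(x)+C_1\Psi(x)^2 .$$
Then $P\le0$ on $\Gamma$. If $\rho K(t)\notin O$, the first term gives $P(\rho K(t))\ge c(t-t_*)^2$. If $\rho K(t)\in O$, the first term is at least $-C(t-t_*)^2$, and (13) gives the same conclusion once $C_1$ is large. Integrating yields $\operatorname{Var}(G)\le C\Delta$, which suffices because $\rho$ is bounded.

Take $k_0$ to be the larger of the two degrees. ∎

From now on, put $\rho=(\theta_{\ell_1}/\hat\vartheta_1,\ \theta_{\ell_2}/\hat\vartheta_2)$ and $\tau=|\rho-\mathbf 1|$. At $y=\mu(t)$, the forms $X$ take the value $\rho K(t)$.

**Proposition 6.3 (Accuracy of the anchors).** *For $n$ large, there is an event $\mathcal A$, determined by $y^{(1)}$, with $\mathbb P(\mathcal A^c)\le Cn^{-3}$. On $\mathcal A$, the pair $(\ell_1,\ell_2)$ lies in a fixed finite set, $|\hat\vartheta_i|\ge c$ and $\tau\le C$. Moreover, $\mathbb E(\tau^2\mathbf 1_{\mathcal A})\le C\tau_n^2$.*

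*Proof.* By (B2), the two indices in (5) are bounded. Both therefore satisfy $|\mathbb E\bar y_\ell|\ge3c_2$ for a constant $c_2>0$. Again by (B2), there is a finite set $\mathcal P$ that contains, for every $f\in\mathcal C$, all admissible pairs with $\min_i|\theta_{\ell_i}|\ge c_2$. Let $D$ be the largest error of the empirical moments in (7) over the pairs in $\mathcal P$. Define
$$\mathcal A=\Big\{\max_{0<|\ell|\le n}|\bar y_\ell-\mathbb E\bar y_\ell|\le c_2,\quad D\le c_2/8\Big\}.$$
Lemma 6.1 with $u=8$ and a union bound give $\mathbb P(\mathcal A^c)\le Cn^{-3}$. The lemma also gives $\mathbb ED^2\le C/n$.

On $\mathcal A$, the selected pair satisfies $|\theta_{\ell_i}|\ge|\mathbb E\bar y_{\ell_i}|\ge c_2$, so it lies in $\mathcal P$. The true parameters compete in (7). Hence the fitted and true moments differ by at most $2D+1/n\le c_2/2$. Comparing first moments gives $\rho\in[1/R,R]^2$, and so $|\hat\vartheta_i|\ge c$.

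Divide the moments by $\hat\vartheta_1^i\hat\vartheta_2^j$ and apply (12) with $G=G_n$ and $G'=\hat G$. This gives $h^2\tau\le C(D+1/n)$. Together with $\tau\le C$, it proves the last claim. ∎

On $\mathcal A$, we write $Y=O_*(b)$ if, conditionally on $y^{(1)}$, $\|Y\|_{L^u}\le C_ub$ for every $u\ge2$. These bounds are uniform in $J$ and $\ell$. Put
$$\beta_J=\Big(\sum_{\ell\in J}|\ell|^{-2\delta}\theta_\ell^2\Big)^{1/2}\le C .$$
Let $\bar\eta_n=e^{-cL_n}$ be the largest value of $\eta_n$ over the pairs in $\mathcal P$.

**Proposition 6.4 (Accuracy of the gains).** *Set $\varepsilon_J=0$ if $q=1$, and $\varepsilon_J=\min(\bar\eta_n,\ n^{-1/2}\beta_J^{-q})$ if $q\ge2$. Then*
$$\mathbb E\big(|\hat B_J-B_J|^2\mathbf 1_{\mathcal A}\big)\le C(\tau_n^2+\varepsilon_J^2).$$

*Proof.* If $q=1$, Lemma 6.1 gives $\hat B_J-B_J=O_*(\tau+n^{-1/2})$. The claim follows because $\tau_n\ge cn^{-1/2}$.

Let $q\ge2$. Let $\Delta$ be the $\ell^2$ distance between $(\bar y_\ell\mathbf 1_{|\ell|\le\sqrt n})_\ell$ and $(\mathbb E\bar y_\ell)_\ell$. Its stochastic part has $O(\sqrt n)$ Gaussian coordinates of variance $\bar\epsilon^2/n$. Its squared bias is $O(n^{-\delta})$. Hence
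$$\mathbb E\Delta^{2q}\le Cn^{-q/2}\le C/n .$$
Put $\Lambda_J=\sqrt n\,\beta_J^q+\eta_n^{-1}$, so that $\Lambda_J^{-1}\le\varepsilon_J$. It is enough to prove
$$\hat B_J-B_J=O_*\big(\tau+(1+\sqrt n\,\Delta^q)/\Lambda_J\big). \tag{14}$$
The left side is bounded, so we may assume that $\tau$ is below a small constant.

*The rough estimate.* For $k=\lfloor L_n/2\rfloor$ we have $k^{k/2}\le n^{1/4}$. By Lemma 6.1, the stochastic error of $\check B_J$ is $O_*(n^{-1/5})$. With (9), this gives
$$\check B_J-B_J=O_*(\tau+\eta_n). \tag{15}$$

*The direction.* Let $\beta_J'=\sum_{\ell\in J}\phi_\ell|\ell|^{-\delta}\theta_\ell$, so that $|\beta'_J|\le\beta_J$. Each $\mathbb E\bar y_\ell$ equals $|\ell|^{-\delta}\theta_\ell$ times a factor in $[c,C]$. If $\beta_J>0$, the normalization of $(\mathbb E\bar y_\ell)_{\ell\in J}$ therefore has inner product at least $c\beta_J$ with $(|\ell|^{-\delta}\theta_\ell)_{\ell\in J}$. Its distance from $\phi$ is at most $C\Delta/\beta_J$. Thus, in all cases,
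$$\beta_J\le C(|\beta_J'|+\Delta). \tag{16}$$

*The estimating equation.* The polynomial $H_J$ has bounded degree and bounded coefficients in $X_1$, $X_2$ and the $m+1$ forms $\sum_{\ell\in J}\phi_\ell(\ell^{-2}-u_J)^iy_\ell$. So Lemma 6.1 applies to $H_J$ and $H_J^q$, however large the block is. By (8) and the Cauchy–Schwarz inequality,
$$H_J(\mu(t))=\beta_J'\,b_J(t)+O\big((\tau+n^{-1/2})\beta_J\big),\qquad P_J(\mu(t))=b_J(t)^q+O(\tau).$$
Let $D_J=\int b_J^q\,dG_n\ge c$. It follows that, uniformly in $b\in[b_-,b_+]$,
$$b^q\langle H_J^q\rangle_2-\langle P_J\rangle_2\langle H_J\rangle_2^q=(\beta_J')^qD_J\,(b^q-B_J^q)+O_*(\tau\beta_J^q+n^{-1/2}).$$
Together with (15), this shows that the criterion (10) is uniformly within $O_*(1+\tau\Lambda_J)$ of
$$\sqrt n\,|\beta'_J|^qD_J\,|b^q-B_J^q|+\eta_n^{-1}|b-B_J| .$$
This function vanishes at $B_J\in[b_-,b_+]$. Consequently,
$$\big(\sqrt n\,|\beta'_J|^q+\eta_n^{-1}\big)\,|\hat B_J-B_J|=O_*(1+\tau\Lambda_J).$$
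By (16) and the boundedness of $\hat B_J-B_J$, we may replace $|\beta_J'|$ by $\beta_J$ at the cost of a term $C\sqrt n\,\Delta^q$. This proves (14). ∎

### 6.2. Proof of Theorem 4.1

Condition on the first two copies. The $Z_\ell$ are then independent Gaussian variables with means $|\ell|^{-\delta}A_\ell\theta_\ell$ and variances $\bar\epsilon^2n^{-2}\sum_vw_{\ell,v}^2$, where
$$A_\ell=\frac1n\sum_vw_{\ell,v}(t_v+\ell^{-2})^{-\gamma}.$$
By construction, $w_{\ell,v}=\omega_{0,v}+\sum_{i\ge1}c_{i,\ell}\,\omega_{i,v}$, with $c_{i,\ell}=c_{i,-\ell}=O(\ell^{-2})$. For $C_0$ large, this gives the variance bound used in Step 2. It also gives
$$|A_\infty|\le C\Omega/C_0,\qquad |A_\ell-A_\infty|\le C\ell^{-2}\Omega/C_0,\qquad\text{where } A_\infty=\frac1n\sum_v\omega_{0,v}t_v^{-\gamma}.$$
So the $A_\ell$ are the Fourier coefficients of an even measure, made of a point mass and a bounded density. Its total variation is at most $\Omega$ if $C_0$ is large.

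By (B1), the function $f_*=\Omega^{-1}\sum_\ell A_\ell\theta_\ell e_\ell$ satisfies $\|f_*^{(d)}\|_B\le M$. Conditionally, $Z^\circ$ follows exactly the model (3) with signal $f_*$. The conditional risk of $\mathcal E(Z^\circ)$ for $f_*^{(d)}$ is therefore at most $\varphi_n$.

The difference between (11) and $f^{(d)}$ is
$$\sum_J\frac\Omega{\hat B_J}\Pi_J\big(\mathcal E(Z^\circ)-f_*^{(d)}\big)+\sum_J\sum_{\ell\in J}\frac{A_\ell-\hat B_J}{\hat B_J}\,\theta_\ell\,e_\ell^{(d)} .$$
On $\mathcal A$ we have $\hat B_J\ge c$. Lemma 6.1 and (8) give $\Omega=O_*(1)$ and $A_\ell-B_J=O_*(\tau+n^{-1/2})$. For $n$ large, the final projection does not increase the loss, and it limits the contribution of $\mathcal A^c$ to $C/n$. Propositions 6.3 and 6.4 now yield
$$\mathbb E\big\|\widehat{f^{(d)}}-f^{(d)}\big\|_2^2\le C\Big(\varphi_n+\tau_n^2+\sum_J\varepsilon_J^2\,\|\Pi_Jf^{(d)}\|_2^2\Big). \tag{17}$$
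This proves the theorem for $q=1$. Let $q\ge2$.

*The block $J=J_\infty$.* By (B2), $\|\Pi_Jf^{(d)}\|_2^2\le C(N^{2\nu}\beta_J^2+N^{-2s'})$ for every $N>0$. Optimizing in $N$ gives the bound $C\beta_J^{2\alpha}$. On the other hand,
$$\varepsilon_J\le\bar\eta_n^{\,1-\alpha/q}\big(n^{-1/2}\beta_J^{-q}\big)^{\alpha/q}.$$
Since $\alpha/q<1/2$, this block contributes at most $C\bar\eta_nn^{-\alpha/q}$.

*The other blocks.* Here $\varepsilon_J\beta_J\le n^{-1/(2q)}$ and $\|\Pi_Jf^{(d)}\|_2\le CN_0^\nu\beta_J$. Their total contribution is at most $CN_0^{2\nu+1}n^{-1/q}$. This is smaller than $n^{-\alpha/q}$ by a power of $n$, because
$$\frac{2\nu+1}{4m+4}<\frac{\nu}{q(s'+\nu)}=\frac{1-\alpha}q .$$
This proves the second bound.

Under the additional assumption, $\beta_J\ge cN_0^{-s_1-\delta}$ for every block. The sum in (17) is then at most $Cn^{-1}N_0^{2q(s_1+\delta)}$. For $m$ large, this is at most $Cn^{-\alpha}$, and $n^{-\alpha}\le C\varphi_n$ by (4). ∎

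### 6.3. Proof of Theorem 4.2

We use the following reduction to testing. Let $f^0,f^1\in\mathcal C$. Under hypothesis $i$, the signal is $f^i$ and the $t_v$ are drawn independently from a law $G^i$ on $I$. Suppose that $(t_v)\in\mathcal T_n(h)$ with probability at least $7/8$ under both hypotheses, and that the two laws of the data are within total variation $1/2$.

Every test then has total error probability at least $1/2$, of which at least $1/4$ comes from admissible widths. Hence
$$R_n\ge\tfrac1{32}\big\|(f^1-f^0)^{(d)}\big\|_2^2. \tag{18}$$
By Pinsker's inequality, a $\chi^2$ divergence of at most $1/(8n)$ for one channel gives total variation at most $1/4$ for $n$ channels.

The next lemma is a standard moment bound; compare [1, 20].

**Lemma 6.5.** *Let $\mu^0,\mu^1$ be random vectors in a Euclidean space, with norms at most $A$, and let $b=\mathbb E\mu^0$. Let $\mathbb P_i$ be the law of $\mu^i+\epsilon\xi$, where $\xi$ is an independent standard normal vector. Then*
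$$\chi^2(\mathbb P_1,\mathbb P_0)\le e^{2A^2/\epsilon^2}\sum_{j\ge1}\frac{\|\mathbb E(\mu^1-b)^{\otimes j}-\mathbb E(\mu^0-b)^{\otimes j}\|^2}{\epsilon^{2j}\,j!}.$$

*Proof.* Translate by $b$ and rescale, and put $m_i=(\mu^i-b)/\epsilon$. The densities relative to the standard Gaussian law are $p_i(y)=\mathbb E\exp(y\cdot m_i-|m_i|^2/2)$. By Jensen's inequality, $p_0\ge e^{-2A^2/\epsilon^2}$. The Gaussian integral of $(p_1-p_0)^2$ equals
$$\mathbb E\big(e^{m_1\cdot m_1'}-2e^{m_1\cdot m_0'}+e^{m_0\cdot m_0'}\big),$$
where primes denote independent copies. Expanding the exponentials gives the series. ∎

The denominator $q$ enters through the following lemma. Let $G^0$ be the uniform law on $I$. Let $\mathcal V_k$ be the real span of the functions $K_1^iK_2^jt^{-l}$ with $0\le i,j,l\le k$.

**Lemma 6.6 (Separation of branches).** *Let $\gamma=a/q$ in lowest terms. There is $C\ge1$ with the following property. For all $k\ge1$ and $F_0,\dots,F_{q-1}\in\mathcal V_k$, the function $H=\sum_{j<q}F_jt^{-j\gamma}$ satisfies*
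$$\max_{j<q}\ \sup_I|F_jt^{-j\gamma}|\le C^k\int|H|\,dG^0 .$$

*Proof.* Let $\mathcal S$ be the compact Riemann surface of the field generated over $\mathbb C(t)$ by $t^{1/q}$, $(1+t)^{1/q}$ and $(1+4t)^{1/q}$. Identify $I$ with its lift on which these three functions are positive. Then $H$ is meromorphic on $\mathcal S$. Its poles have order at most $Ck$, and they lie in the finite set $E$ above $\{0,-1,-1/4\}$.

We apply the classical Bernstein–Walsh argument. Let $g$ be the sum of the Green functions of $\mathcal S\setminus I$ with poles at the points of $E$. It tends to zero on $I$. The function $\log|H|-Ckg$ is bounded above near $E$, so it extends to a subharmonic function on $\mathcal S\setminus I$. By the maximum principle, $|H|\le e^{Ckg}\sup_I|H|$. In particular,
$$|H|\le C^k\sup_I|H| \tag{19}$$
on *every sheet* above a small fixed complex neighbourhood of $I$.

Now continue $H$ from $t\in I$ along the real axis to $1/8$, then $l$ times around the circle $|t|=1/8$, and back. This loop leaves $K_1$ and $K_2$ unchanged. It multiplies $t^{-\gamma}$ by $\zeta^l$, where $\zeta=e^{-2\pi\mathrm ia/q}$. The resulting branch is $H_l=\sum_j\zeta^{jl}F_jt^{-j\gamma}$. Since $\zeta$ is a primitive $q$-th root of unity,
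$$F_jt^{-j\gamma}=\frac1q\sum_{l=0}^{q-1}\zeta^{-jl}H_l\qquad(0\le j<q).$$
By (19), $\sup_I|F_jt^{-j\gamma}|\le C^k\sup_I|H|$.

Finally, (19) and Cauchy's estimate give $\sup_I|H'|\le C^k\sup_I|H|$. Thus $|H|\ge\frac12\sup_I|H|$ on a subinterval of length at least $C^{-k}$. It follows that $\sup_I|H|\le C^k\int|H|\,dG^0$. ∎

We now prove the three lower bounds in turn.

**The term $n^{-\alpha/q}e^{-CL_n}$.** Let $k=\lceil2L_n\rceil$ and $\eta=(2q^2C^k)^{-1}$, with $C$ as in Lemma 6.6. By that lemma, the linear functional
$$\sum_{j<q}F_jt^{-j\gamma}\longmapsto\sum_{j<q}\big((1+\eta)^{-j}-1\big)\int F_jt^{-j\gamma}\,dG^0$$
is well defined on a subspace of $L^1(G^0)$, and has norm at most $1/2$. By the Hahn–Banach theorem, it is represented by a function $\chi$ with $|\chi|\le1/2$. It vanishes on constants, so $G^1=(1+\chi)G^0$ is a probability measure. By construction,
$$(1+\eta)^j\int Ft^{-j\gamma}\,dG^1=\int Ft^{-j\gamma}\,dG^0\qquad(F\in\mathcal V_k,\ 0\le j<q). \tag{20}$$
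Both laws have variance at least $|I|^2/24$, whereas $h^2\le|I|^2/64$. The widths are therefore admissible with probability tending to one.

Let $N$ be a power of two with $N^{s'+\nu}\asymp n^{1/(2q)}$. Put $\lambda=c_3n^{-1/(2q)}$ and
$$f^i=f_0+(1+\eta)^i\lambda N^\delta\psi_N,\qquad i=0,1.$$
By (B3), both functions belong to $\mathcal C$ if $c_3$ is small. They satisfy
$$\big\|(f^1-f^0)^{(d)}\big\|_2^2\ge c\,\eta^2\lambda^2N^{2\nu}\ge c\,\eta^2n^{-\alpha/q}. \tag{21}$$

Discard the coordinates that are pure noise. Under hypothesis $i$, the mean of a channel is
$$\big(2\kappa K_1(t),\ 2\kappa K_2(t),\ (1+\eta)^i\lambda\,w(t)\big),$$
where
$$w_\ell(t)=\psi_{N,\ell}\Big(\frac N{|\ell|}\Big)^{\delta}t^{-\gamma}\Big(1+\frac1{\ell^2t}\Big)^{-\gamma}$$
and the $\psi_{N,\ell}$ are the coefficients of $\psi_N$. In particular, $\|w(t)\|\le C$.

Replace the last factor of $w_\ell$ by its Taylor polynomial in $1/(\ell^2t)$ of a fixed degree $m'$, chosen so that $N^{-2m'}\le1/n$. This moves each mean by $O(1/n)$. It therefore changes the law of the $n$ channels by $O(n^{-1/2})$ in total variation. After this change, each $w_\ell$ is $t^{-\gamma}$ times a polynomial of degree at most $m'$ in $1/t$.

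Take $n$ so large that $k\ge qm'$. Consider a monomial of degree $j_1\le k$ in the first two coordinates and of degree $j_2<q$ in the others. Under hypothesis $i$, it equals $(1+\eta)^{ij_2}Ft^{-j_2\gamma}$, with the same $F\in\mathcal V_k$ for both hypotheses. By (20), its two expectations agree. This remains true after a common translation, since translation only introduces monomials of lower degrees.

Split the tensors in Lemma 6.5 according to $(j_1,j_2)$. We obtain
$$\chi^2\le C\sum_{j_1>k\ \text{or}\ j_2\ge q}\frac{C^{j_1}(C\lambda^2)^{j_2}}{j_1!\,j_2!}\le C\Big(\frac{C^k}{k!}+\lambda^{2q}\Big)\le n^{-2+o(1)}+\frac{Cc_3^{2q}}n .$$
For $c_3$ small and $n$ large, this is at most $1/(8n)$. Now (18) and (21) give $R_n\ge n^{-\alpha/q}e^{-CL_n}$.

**The term $\tau_n^2$.** Let $t_0$ be the midpoint of $I$. For small $z\ge0$, let $G_z$ be uniform on the two points $t_0+z\pm2h$. Define $f_z=\theta_1(z)e_1+\theta_2(z)e_2$ by
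$$\theta_\ell(z)=2\kappa\,\frac{K_\ell(t_0-2h)+K_\ell(t_0+2h)}{K_\ell(t_0+z-2h)+K_\ell(t_0+z+2h)} .$$
Uniformly in $h$, we have $\theta_\ell(z)-2\kappa\asymp z$, and $f_z\in\mathcal C$ for $z$ small.

The expected mean vector of a channel does not depend on $z$. After centering, the mean vector is $\pm A(z)$ with equal probabilities, where $|A(z)|+|A'(z)|\le Ch$. The odd moments vanish, so Lemma 6.5 bounds the divergence between the parameters $z$ and $0$ by
$$C\sum_{j\ge2}\frac{j^2(Ch)^{2j}z^2}{j!}\le Ch^4z^2 .$$
The empirical variance of the $t_v$ is $16h^2\hat p(1-\hat p)$, where $n\hat p$ is binomial with parameters $n$ and $1/2$. It exceeds $h^2$ with probability tending to one. Taking $z=c\tau_n$ in (18) gives $R_n\ge c\tau_n^2$.

**The term $R_n^\circ$.** Fix any $(t_v)\in\mathcal T_n(h)$ and reveal it. For a small constant $c_4$, the class $\mathcal C$ contains $f_0+c_4f$ for every $f$ in the reference class. In this submodel, the sufficient statistics observe the coefficients of $f$ with independent Gaussian errors of variance
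$$\frac{\epsilon^2}{c_4^2\sum_vK_\ell(t_v)^2}\ge\frac{\epsilon^2(1+\ell^2)^\delta}{n},$$
provided that $c_4$ is small enough. This experiment is noisier than (3), so $R_n\ge c_4^2R_n^\circ$. ∎

### 6.4. Proof of Theorem 4.4

**Part 1, rational $\delta$.** Use the estimator of Section 3.2 with spectral cut-off as $\mathcal E$. If $q\ge2$, omit the rough estimate by taking $\eta_n=1$ and $\check B_J=b_-$. Then (15) holds trivially.

All remaining polynomials have bounded degree, and the proofs use only moments of bounded order. By Lemma 6.1, the stochastic bounds in Sections 6.1 and 6.2 hold for every $\epsilon\ge1$ with an extra factor $\epsilon^C$. The same is true of the upper bound in (4). The threshold for "$n$ large" does not depend on $\epsilon$, and $R_n\le C$ always. Hence $R_n\le C\epsilon^Cn^{-c}$.

**Part 1, irrational $\delta$.** Continuation around $-1$ multiplies $K_1^iK_2^j$ by $e^{-2\pi\mathrm i\gamma i}$, and continuation around $-1/4$ multiplies it by $e^{-2\pi\mathrm i\gamma j}$. These pairs of eigenvalues are all distinct. The functions $K_1^iK_2^j$ are therefore linearly independent on $I$.

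Fix $k$ with $2k\iota\ge1$. On the span of these functions with $i+j\le k$, define a linear functional by
$$K_1^iK_2^j\longmapsto\big((1+\eta)^{-i-j}-1\big)\int K_1^iK_2^j\,dG^0 .$$
The space is finite-dimensional. So there is $\eta>0$, independent of $n$, for which the functional has norm at most $1/2$ with respect to $L^1(G^0)$ and $(1+\eta)f_0\in\mathcal C$. Construct $G^1$ as in Section 6.3.

The mean vectors under $(f_0,G^0)$ and $((1+\eta)f_0,G^1)$ have the same moments up to degree $k$. Lemma 6.5 gives $\chi^2\le C\epsilon^{-2k-2}=o(1/n)$. By (18), $\liminf_nR_n>0$. Since $\iota$ is arbitrary, no bound of the form $C\epsilon^Cn^{-c}$ can hold.

**Part 2.** Every open interval contains rational values of $\delta$ with arbitrarily large $q$. The first claim thus follows from Theorem 4.2.

For the second claim, we check that $R_n$ is continuous in $\delta$ for fixed $n$. The parameter sets do not depend on $\delta$. Estimators can be projected onto a fixed $L^2$ ball, so the loss may be assumed bounded. Finally, $|\partial_\delta K_\ell(t)|\le C$, so the laws of the data at $\delta$ and $\delta'$ are within total variation $C\sqrt n\,|\delta-\delta'|$, uniformly in the parameters.

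It follows that, for $j\ge2$, the set
$$O_j=\{\delta>1/2:\ R_n>n^{-1/j}\text{ for some }n\ge j\}$$
is open. By Theorem 4.2, it contains every rational $\delta>1/2$ with $q\ge j$, so it is dense. By Baire's theorem, $\bigcap_jO_j$ is a dense $G_\delta$ set. Since $R_n$ is bounded, $\limsup_n\log R_n/\log n=0$ on this set. ∎
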